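# Stable sums under arbitrary memory: ergodicity, entropy and the exact error of the stable fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stable sums method infers return levels of a time series with tail index $\alpha$ by fitting a 1-stable law to sums of $\alpha$-th powers. Its justification rests on mixing and anti-clustering conditions, and comes with no error bound. We determine when, and how accurately, this fit holds for all max-stable models. A stable limit exists if and only if the series is ergodic. Memory then changes only the location, which is an entropy of the spectral tail process. For every max-stable vector, we bound the distance to the stable law from above and below by one explicit quantity, with constants free of the dimension and of the dependence. The upper bound holds in relative error at all levels simultaneously. We also find the exact range of the associated large deviation approximation. The limit theorem extends to all ergodic $\alpha$-stable series and to ergodic Poisson storm models.

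## 1. Introduction

Heavy rainfall is recorded in episodes that cover several days and several stations. Classical return level estimators account for this by declustering the data or by estimating an extremal index. Buriticá and Naveau [5] proposed instead to raise the observations to the power of their tail index, add them over blocks, and fit a 1-stable law. In their simulations this procedure was robust to time dependence.

The available theory explains this robustness only for short memory, under conditions of the kind that also justify declustering. Long memory is known to change the normalization of maxima [21] and of ordinary sums [20]. Moreover, weak convergence does not control the relative error at the high quantiles where the fit is used.

We settle both issues for max-stable models. This class realizes every spectral tail process of a nonnegative series [10], and it contains all the dependent models simulated in [5]. Ergodicity turns out to be necessary and sufficient for a stable limit. This follows from a finite-sample theorem that gives the exact order of the error for any dependence in space and time.

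Section 2 describes the results and earlier work. Section 3 sets the framework, and Section 4 computes the error in several models. The theorems are stated in Section 5, and Section 6 discusses their scope. Proofs are in the appendices.

### 1.1. Motivation

Think of a max-stable field as the pointwise maximum of independent storms, and measure each storm by the average of its $\alpha$-th power over the observation window. These sizes form a Poisson process with intensity proportional to $y^{-2}dy$, whatever the shapes and durations of the storms. Their compensated sum is therefore exactly 1-stable.

The observed average differs from that sum because storms hide one another where they overlap. The mean loss shifts the location, and the fluctuations of the loss produce the error. Neither depends on the order of the observations in time, which is why clusters need not be short.

## 2. Asymptotics of $\alpha$-power sums

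Let $(\mathbf X_t)_{t\in\mathbb Z}$ be a stationary regularly varying series in $(\mathbb R^d,|\cdot|)$, with index $\alpha>0$ and spectral tail process $(\mathbf\Theta_t)$; see [3]. Put $S_n=\sum_{t=1}^n|\mathbf X_t|^\alpha$. The method of [5] combines a 1-stable limit for $S_n$ with the relation
$$
\mathbb P(S_n>x_n^\alpha)\sim n\,\mathbb P(|\mathbf X_0|>x_n).\tag{2.1}
$$
Buriticá, Mikosch and Wintenberger [4] proved (2.1) under anti-clustering and vanishing-small-values conditions, when $n/x_n^{\alpha-\kappa}\to0$ for some $\kappa>0$.

To describe our results, let
$$
\ell(x)=\int_0^x\frac{\log(1+y)}y\,dy\;\asymp\;(x\wedge1)+\log_+^2x,\qquad M_{t,n}=\sum_{s=1}^n|\mathbf\Theta_{s-t}|^\alpha,
$$
$$
H_n=\frac1n\sum_{t=1}^n\mathbb E\log_+\frac n{M_{t,n}},\qquad
\Delta_n=\frac1n\sum_{t=1}^n\mathbb E\Big[\frac{M_{t,n}}n\,\ell\Big(\frac n{M_{t,n}}\Big)\Big].\tag{2.2}
$$
For a max-stable series with $\mathbb P(|\mathbf X_0|\le x)=e^{-\sigma x^{-\alpha}}$, we prove that
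$$
\mathbb P\Big(\frac{S_n}{\sigma n}-H_n-1+2\gamma>x\Big)=\mathbb P(L>x)\,\big(1+O(\Delta_n)\big).\tag{2.3}
$$
Here $\gamma$ is Euler's constant and $L$ is a fixed 1-stable variable. The implied constant is absolute, so it is independent of $x\in\mathbb R$, of $n$ and of the model. No other centering gives an error of smaller order, even in Kolmogorov distance. Moreover, $\Delta_n\to0$ exactly when $(|\mathbf X_t|)$ is ergodic.

Stable limits under weak dependence were developed in [7, 1, 2], and Theorem 6.1 of [5] treats $\alpha$-power sums. Gaussian limits for functions of weakly dependent max-stable fields are in [14]. Power sums of stable series generated by dissipative flows are studied in [24]. Two-sided rates of convergence to stable laws go back to Hall [9], for independent summands.

Sums with tail index one also underlie the harmonic mean $p$-value [22]. Their far tail is known to be insensitive to dependence; see [6, 16] for first- and second-order results, mainly in fixed dimension. Ota [19] treats fixed levels in growing dimension for Cauchy scores under Gaussian equicorrelation.

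Our proofs use several earlier ideas. Max-stable and sum-stable processes were linked through their spectral representations in [11]. The use of association in limit theorems is due to Newman [18], and convex domination of Poisson functionals appears in [13]. Our lower bound estimates the deficit in an entropy inequality of Wu [23].

## 3. Framework

### 3.1. Preliminaries

**Definition 3.1.** The Landau variable $L$ is defined by $\mathbb Ee^{-\lambda L}=\lambda^\lambda$, $\lambda>0$.

It is stable with index 1, skewness 1 and scale $\pi/2$. It satisfies $x\,\mathbb P(L>x)\to1$ and has a positive continuous density $p$. Also $p(x)\le Ce^{2x}$, because $e^{-2x}p(x)$ has the integrable Fourier transform $(2-iz)^{2-iz}$.

### 3.2. Model assumptions

Let $I$ be a finite set, for example a set of dates and stations. Fix weights $w_t>0$ with sum one, and write $\langle v\rangle=\sum_{t\in I}w_tv_t$. Functions act on vectors coordinatewise.

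Let $Y=(Y_t)_{t\in I}$ be *simple max-stable*, that is, max-stable with margins $e^{-1/x}$. By the spectral representation [8], we may take
$$
Y_t=\max_{i\ge1}P_iW_{i,t}.\tag{3.1}
$$
Here $P_1>P_2>\cdots$ are the points of a Poisson process with intensity $y^{-2}dy$. The $W_i$ are independent copies, independent of $(P_i)$, of a nonnegative vector $W$ with
$$
\langle W\rangle=1,\qquad \mathbb EW_t=1\quad(t\in I).
$$

We allow a change of margins. Let $\varphi:[0,\infty)\to\mathbb R$ be nondecreasing and 1-Lipschitz, with $x-\varphi(x)+\varphi(0)\le K$ for all $x$. We study
$$
F=\langle\varphi(Y)\rangle .
$$
The main case is $\varphi(x)=x$. The choice $\varphi(x)=(x-K)_+$ produces dry days. The choice $\varphi(x)=1/(1-e^{-1/x})$ gives Pareto margins, so that $1/F$ is a harmonic mean of uniform variables.

We call a stationary series *max-stable* if $Y_t=|\mathbf X_t|^\alpha/\sigma$ is simple max-stable for some $\sigma>0$. For the supremum norm, this holds for every multivariate max-stable series with $\alpha$-Fréchet margins.

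### 3.3. The location and the error index

Define
$$
H=\mathbb E\langle W\log_+W\rangle,\qquad \Delta=\mathbb E\langle\ell(W)\rangle,\qquad
\mu=H+1-2\gamma+\mathbb E[\varphi(Y_t)-Y_t].
$$
We also use the average tail dependence coefficient
$$
\bar\chi=\sum_{s,t}w_sw_t\,\chi(s,t),\qquad \chi(s,t)=\lim_{x\to\infty}\mathbb P(Y_s>x\mid Y_t>x)=\mathbb E[W_s\wedge W_t].
$$

For a stationary series, take $I=\{1,\dots,n\}$ and equal weights. Under the probability $W_t\,d\mathbb P$, the vector $(W_s/W_t)_s$ has the law of $(|\mathbf\Theta_{s-t}|^\alpha)_s$. Hence $1/W_t$ has the law of $M_{t,n}/n$, and $H,\Delta$ reduce to (2.2).

## 4. Models

We evaluate (2.2) in three families. The function $z\mapsto z\ell(1/z)$ is increasing and concave, and it is of order $z\log^2(1/z)$ near zero.

**Moving maxima.** Let $Y_t=\max_ja_jZ_{t-j}$, where the $Z_t$ are independent unit Fréchet variables, $a_j\ge0$ and $\sum_ja_j=1$. With probability $a_j$, we have $M_{t,n}=a_j^{-1}\sum_{s=1}^na_{j+s-t}$. The last sum is at most 1. For large $n$, it is at least $1/2$ when $|j|\le n/8$ and $n/4\le t\le3n/4$. Therefore
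$$
\frac cn\sum_{|j|\le n/8}\ell(na_j)\le\Delta_n\le\frac1n\sum_j\ell(na_j).
$$
The exact error is of order $(\log n)^2/n$ if finitely many $a_j$ are nonzero. It is of order $n^{1/\beta-1}$ if $a_j\asymp(1+|j|)^{-\beta}$ with $\beta>1$.

**ARMAX and mARMAX models.** The ARMAX model of [5], with coefficient $\lambda\in(0,1)$, corresponds to $a_j=(1-\lambda^\alpha)\lambda^{\alpha j}$, $j\ge0$. So does the supremum norm of the mARMAX model with a common coefficient. The exact error is of order $(\log n)^3/n$.

**Renewal storms.** Let $|\mathbf\Theta_s|$ be the indicator of a two-sided renewal set containing 0, whose gaps have tail asymptotic to $ck^{-\beta}$, $0<\beta<1$. Each storm returns infinitely often, anti-clustering fails, and the extremal index is zero. The number of renewals in $[0,k]$, divided by $k^\beta$, has bounded mean and converges in law to a positive variable. With Jensen's inequality for the upper bound on $\Delta_n$, this gives
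$$
H_n\sim(1-\beta)\log n,\qquad \Delta_n\asymp n^{\beta-1}(\log n)^2 .
$$
The scale $\sigma n$ and the limit $L$ are those of independent data.

## 5. Asymptotic theory

The main result requires no stationarity.

**Theorem 5.1.** *There are constants $0<c<C<\infty$, depending only on $K$, such that every model of Section 3.2 satisfies*
$$
c\Delta\;\le\;\inf_{a\in\mathbb R}\sup_{x\in\mathbb R}\big|\mathbb P(F-a>x)-\mathbb P(L>x)\big|\;\le\;\sup_{x\in\mathbb R}\Big|\frac{\mathbb P(F-\mu>x)}{\mathbb P(L>x)}-1\Big|\;\le\;C\Delta .\tag{5.1}
$$
*Moreover,*
$$
(\log2)\,\bar\chi\le\Delta\le\pi\sqrt{\bar\chi/3},\tag{5.2}
$$
*and, uniformly over all such models with the same $K$,*
$$
x\,\mathbb P(F-\mu>x)\to1,\qquad x\to\infty.\tag{5.3}
$$

**Remark 5.2.** Along any sequence of models with fixed $K$, the Landau approximation thus holds if and only if $\bar\chi\to0$. This condition involves only pairs of observations.

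The square root in (5.2) is optimal. Take $n=k^2$ equally weighted sites. Let $W$ be the indicator of a uniformly chosen set of $k$ sites, plus $n-k$ at one uniformly chosen site. Then $\bar\chi\le5/n$, whereas $\Delta\ge\ell(1)/\sqrt n$.

**Theorem 5.3.** *Let $(\mathbf X_t)$ be a stationary max-stable series. The following are equivalent.*

1. *$(|\mathbf X_t|)$ is ergodic.*
2. *For some centering and scaling, $S_n$ converges in law to a nondegenerate stable variable.*
3. *$S_n/(\sigma n)-H_n-1+2\gamma$ converges in law to $L$, and the ratio of the two survival functions tends to 1 uniformly on $\mathbb R$.*

*Whether or not these hold, a sequence with $n\mathbb P(|\mathbf X_0|>x_n)\to0$ satisfies (2.1) if and only if $nH_n/x_n^\alpha\to0$.*

**Remark 5.4.** We have $\log n-H_n=n^{-1}\sum_t\mathbb E\log(M_{t,n}\wedge n)$. Bound $M_{t,n}$ above by the full series and, for $k<t\le n-k$, below by its terms with lag at most $k$. Monotone convergence gives
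$$
\log n-H_n\to\mathbb E\log\sum_{s\in\mathbb Z}|\mathbf\Theta_s|^\alpha\in[0,\infty].
$$
The usual centering by a truncated mean equals $\log n-\gamma+o(1)$. For an ergodic max-stable series, it therefore yields a limit exactly when this logarithmic moment is finite.

The next result goes beyond max-stability. To define a *Poisson storm series*, let $\tau$ be an invertible measure-preserving map of a $\sigma$-finite space $(E,\Pi)$. Let $f:E\to\mathbb R^d$, and let $\rho$ be a measure on $(0,\infty)$. Assume that, for some $\delta>0$,
$$
0<\int|f|^\alpha(1+\log_+|f|)\,d\Pi<\infty,\qquad |r^\alpha\rho(r,\infty)-1|\le C(1+r)^{-\delta}\quad(r>0).
$$
Consider the image of $\rho\otimes\Pi$ under $(r,e)\mapsto(rf(\tau^te))_t$. A Poisson storm series is a stationary infinitely divisible series with this Lévy measure. When $f\ge0$, we also allow the componentwise maximum of a Poisson process with this intensity.

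**Theorem 5.5.** *Let $(\mathbf X_t)$ be stationary and ergodic. Suppose it has a jointly stationary coupling with a simple max-stable series $(Y_t)$ such that, for some $\sigma>0$,*
$$
\mathbb E\big|\,|\mathbf X_0|^\alpha-\sigma Y_0\big|<\infty.\tag{5.4}
$$
*Then, with $H_n$ computed from the spectral tail process of $(|\mathbf X_t|)$,*
$$
\frac{S_n}{\sigma n}-H_n\;\xrightarrow{d}\;L+1-2\gamma+\mathbb E\big[|\mathbf X_0|^\alpha/\sigma-Y_0\big].
$$
*Such a coupling exists, for any norm, for every nondegenerate stationary $\alpha$-stable series with $0<\alpha<2$, and for every Poisson storm series with $\alpha>0$.*

Finally, Theorem 5.1 yields confidence intervals that require no estimate of the dependence.

**Corollary 5.6.** *Take $k\ge2$ independent blocks of length $b$ from a max-stable series. Let $D$ be the difference between two fixed order statistics of their $\alpha$-power sums. Let $D_L$ be the same statistic for $k$ independent copies of $L$. For $0<q_1<q_2$,*
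$$
\Big|\mathbb P\Big(\frac D{bq_2}\le\sigma<\frac D{bq_1}\Big)-\mathbb P(q_1<D_L\le q_2)\Big|\le Ck\Delta_b,
$$
*where $C$ is absolute.*

**Remark 5.7.** If station $j$ has distribution function $\exp(-m(j)\sigma x^{-\alpha})$, its $T$-return level satisfies $z_T(j)^\alpha=-m(j)\sigma/\log(1-1/T)$. For known $\alpha$ and $m(j)$, the corollary gives intervals for all stations and return periods simultaneously.

## 6. Conclusions

For max-stable models, the stable fit is valid far beyond short memory. Under ergodicity, dependence leaves the limiting shape and scale unchanged. It enters the location through $H$ and the accuracy through $\Delta$.

Three limitations remain. Outside the models of Section 3.2, we prove a limit theorem under (5.4), without a rate. Corollary 5.6 needs independent blocks, such as different seasons, since adjacent blocks may remain dependent under long memory. The effect of estimating $\alpha$ and $m(j)$ is not studied here.

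## Appendix A. The upper bound in Theorem 5.1

Constants depend only on $K$. We use two standard facts about a Poisson process $N$ with intensity $\nu$ [15, Theorems 4.1 and 20.4].

* **Mecke formula.** For $g\ge0$, $\mathbb E\sum_{z\in N}g(z,N-\delta_z)=\int\mathbb Eg(z,N)\,\nu(dz)$.
* **FKG inequality.** Increasing square-integrable functions of $N$ have nonnegative covariance.

Put $\xi=F-\mu$ and $\varpi(x)=1+x_++e^{-2x}$. We shall prove
$$
\sup_x\varpi(x)\,|\mathbb P(\xi>x)-\mathbb P(L>x)|\le C\Delta.\tag{A.1}
$$
This implies the upper bound in (5.1), since $\mathbb P(L>x)\ge c/(1+x_+)$. The middle inequality in (5.1) is immediate.

### A.1. Overlaps

Assume without loss of generality that $\varphi(0)=0$. The function $\psi(x)=x-\varphi(x)$ is nondecreasing, and $0\le\psi(x)\le x\wedge K$.

Let $N=\sum_i\delta_{(P_i,W_i)}$, with intensity $\nu(dy,dv)=y^{-2}dy\,\mathbb P(W\in dv)$. The vector $W$ is always taken independent of $N$. For a configuration $\omega$, let $Y(\omega)$ be the coordinatewise supremum of $yv$ over its points, with $\sup\emptyset=0$. Let $F(\omega)=\langle\varphi(Y(\omega))\rangle$.

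Adding a point $(y,v)$ increases $F(\omega)$ by $y-U(y,v;\omega)$, where
$$
U(y,v;\omega)=\langle\psi(yv)+\varphi(yv\wedge Y(\omega))\rangle .
$$
This *overlap* lies in $[0,y]$ and is increasing in $\omega$. It satisfies
$$
\langle yv\wedge Y(\omega)\rangle\le U(y,v;\omega)\le\bar U(y,v;\omega):=\langle (yv\wedge Y(\omega))+(yv\wedge K)\rangle,\tag{A.2}
$$
and $\bar U/y$ is nonincreasing in $y$.

Let $u(y)=\mathbb E\langle\log(1+yW)\rangle\le\log(1+y)$. This function is increasing and concave, and $\Delta=\int_0^1u(y)\,dy/y\le1$. Hence
$$
u(\varepsilon)\le\int_0^\varepsilon u(y)\frac{dy}y\le(1+\varepsilon)\Delta,\qquad \mathbb E\langle W\wedge1\rangle\le C\Delta.\tag{A.3}
$$
If $N'$ is Poisson with intensity at most $e\nu$, then $\mathbb P(Y_t(N')>x)\le C/(1+x)$. Therefore, for $N'$ independent of $W$,
$$
\mathbb E\bar U(y,W;N')\le Cu(y).\tag{A.4}
$$

Let $N_\varepsilon$ be the restriction of $N$ to $\{y<\varepsilon\}$, and set
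$$
F_\varepsilon=F(N_\varepsilon),\quad G_\varepsilon=F_\varepsilon-\mathbb EF_\varepsilon,\quad m_\varepsilon=\mathbb EF_\varepsilon-\mu,\quad a_\varepsilon=\log\varepsilon-1+\gamma.
$$
The variable $F_\varepsilon$ is bounded because $W_t\le1/w_t$. Define the compensated sum
$$
\Lambda_\varepsilon=\lim_{\delta\downarrow0}\Big(\sum_{\delta<P_i<\varepsilon}P_i-\log\frac\varepsilon\delta\Big).
$$
Since $\int_0^\infty(e^{-\lambda y}-1+\lambda y1_{y<1})y^{-2}dy=\lambda\log\lambda+(\gamma-1)\lambda$, we may realize $L$, for all $\varepsilon$ simultaneously, as
$$
L=\sum_{P_i\ge\varepsilon}P_i+a_\varepsilon+\Lambda_\varepsilon.\tag{A.5}
$$

### A.2. The small storms

We first compare $m_\varepsilon$ with $a_\varepsilon$, and then $G_\varepsilon$ with $\Lambda_\varepsilon$.

**Lemma A.1.** *For all $\varepsilon>0$,*
$$
|m_\varepsilon-a_\varepsilon|\le C\Delta(1+\varepsilon^{-1})(1+|\log\varepsilon|),\qquad
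-C-\log_+(1/\varepsilon)\le m_\varepsilon\le C+\log_+\varepsilon .
$$

*Proof.* Fix $t$, and write $Y'=Y_t(N_\varepsilon)$ and $\mathcal E=\{Y'<Y_t\}$. Then
$$
\varphi(Y')=Y_t1_{\mathcal E^c}-\psi(Y_t)+Y'1_{\mathcal E}+\big(\psi(Y_t)-\psi(Y')\big).\tag{A.6}
$$
The maximum in (3.1) is almost surely attained once. The Mecke formula gives
$$
\mathbb E[Y_t1_{\mathcal E^c}]=\mathbb E[W_tJ(\varepsilon W_t)],\qquad J(a)=\int_0^ae^{-1/x}\frac{dx}x .
$$
The identity $J(a)=\log a-\gamma+\int_0^{1/a}(1-e^{-z})\,dz/z$ for $a\ge1$, and $0\le J(a)\le J(1)<0.22$ for $a<1$, show that $|J(a)-\log_+a+\gamma|\le1\wedge a^{-1}$. Also,
$$
|\log_+(\varepsilon v)-\log_+v-\log\varepsilon|\le|\log\varepsilon|\,1\{v<1\vee\varepsilon^{-1}\}.
$$
Consequently,
$$
v\,|J(\varepsilon v)-\log_+v-\log\varepsilon+\gamma|\le(1+\varepsilon^{-1})(1+|\log\varepsilon|)(v\wedge1).
$$

For the third term of (A.6), condition on $N_\varepsilon$ and bound the probability of $\mathcal E$ by the expected number of points with $y\ge\varepsilon$ and $yv_t>Y'$. This gives
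$$
\mathbb E[Y'1_{\mathcal E}]\le\varepsilon^{-1}\mathbb E[Y'\wedge\varepsilon W_t]\le C\varepsilon^{-1}\mathbb E\log(1+\varepsilon W_t).
$$
The last term of (A.6) lies in $[0,K1_{\mathcal E}]$. The Mecke formula, Jensen's inequality and $\mathbb E[1/Y_t]=1$ give
$$
\mathbb P(\mathcal E)=\mathbb E[\varepsilon^{-1}\wedge(W_t/Y_t)]\le\mathbb E[\varepsilon^{-1}\wedge W_t].
$$
Averaging over $t$ and using (A.3) proves the first assertion. In particular, $|m_1|\le C$. The second follows because $0\le m_{\varepsilon'}-m_\varepsilon\le\log(\varepsilon'/\varepsilon)$ for $\varepsilon<\varepsilon'$. ∎

Put
$$
\Phi_\varepsilon(s)=2(1+\varepsilon)\cosh\frac s{1+\varepsilon}+e^{-2s}\;\ge\;\varpi(s)+\varepsilon .
$$

**Lemma A.2.** *For all $\varepsilon>0$:*

1. *$\mathbb E\Phi_\varepsilon(G_\varepsilon)\le\mathbb E\Phi_\varepsilon(\Lambda_\varepsilon)\le C(1+\varepsilon)^2$.*
2. *If $h'$ is Lipschitz and $|h''|\le\Phi_\varepsilon$ a.e., then $|\mathbb Eh(G_\varepsilon)-\mathbb Eh(\Lambda_\varepsilon)|\le C(1+\varepsilon)^3\Delta$.*
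3. *$\mathbb E[\bar U(\varepsilon,W;N_\varepsilon)\Phi_\varepsilon(G_\varepsilon)]\le C(1+\varepsilon)^3\Delta$.*

*Proof.* We work with the finitely many points in $\{\delta<y<\varepsilon\}$, and denote the corresponding centered variables by $G$ and $\Lambda$. They converge almost surely as $\delta\downarrow0$, with bounded exponential moments of every order. It thus suffices to obtain bounds uniform in $\delta$.

Let $R(\omega)=\sum_{(y,v)\in\omega}y-F(\omega)$ and $V=R-\mathbb ER$, so that $\Lambda=G+V$. Adding a point increases $R$ by $U\ge0$. Thus both $G$ and $V$ are increasing. For smooth convex $g$ with $g'$ of at most exponential growth, convexity and FKG give
$$
0\le\mathbb E[Vg'(G)]\le\mathbb Eg(\Lambda)-\mathbb Eg(G)\le\mathbb E[Vg'(\Lambda)].\tag{A.7}
$$
Let $M(\theta)=\mathbb Ee^{\theta\Lambda}=\exp\int_\delta^\varepsilon(e^{\theta y}-1-\theta y)y^{-2}dy$. Then $M(\pm1/(1+\varepsilon))\le C$ and $M(-2)\le C(1+\varepsilon)^2$. This proves 1.

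Now let $\theta\varepsilon\le1$. Under $d\mathbb P_\theta=e^{\theta\Lambda}d\mathbb P/M(\theta)$, the points are Poisson with intensity $e^{\theta y}\nu\le e\nu$. Couple the tilted and untilted processes so that one is obtained from the other by adding independent points of intensity $|e^{\theta y}-1|\nu\le2|\theta|y\,\nu$.

Remove these extra points one at a time. By monotonicity of $U$, each removal lowers $R$ by at most the overlap of that point with all other points of the larger process. The Mecke formula and (A.4) yield
$$
|\mathbb E_\theta R-\mathbb ER|\le C|\theta|\int_0^\varepsilon u(y)\frac{dy}y .
$$
By (A.7) and (A.3),
$$
0\le\mathbb Ee^{\theta\Lambda}-\mathbb Ee^{\theta G}\le\theta M(\theta)(\mathbb E_\theta R-\mathbb ER)\le C\theta^2M(\theta)(1+\varepsilon)\Delta .
$$
The function $\Phi_\varepsilon$ is a positive combination of three such exponentials. Let $g$ be the combination of the same exponentials with $g''=\Phi_\varepsilon$. Both $g+h$ and $g-h$ are convex, so
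$$
|\mathbb Eh(\Lambda)-\mathbb Eh(G)|\le\mathbb Eg(\Lambda)-\mathbb Eg(G)\le C(1+\varepsilon)\Delta\,\mathbb E\Phi_\varepsilon(\Lambda).
$$
This proves 2.

For 3, let $B(\omega)=\mathbb E\bar U(\varepsilon,W;\omega)$, which is bounded, nonnegative and increasing. If $\theta<0$, then FKG and (A.7) give $\mathbb E[Be^{\theta G}]\le M(\theta)\mathbb EB$. If $\theta>0$, then $Be^{\theta G}$ is increasing, and FKG gives
$$
\mathbb E[Be^{\theta G}]\le\mathbb E[Be^{\theta G}(1+\theta V)]\le\mathbb E[Be^{\theta\Lambda}]=M(\theta)\mathbb E_\theta B .
$$
By (A.4), both bounds are at most $CM(\theta)u(\varepsilon)$. Summing over the three exponentials proves 3. ∎

### A.3. Smoothing by the three largest storms

Condition on $P_3=\varepsilon$ throughout this subsection. The process $N_\varepsilon$ retains its Poisson law. It is independent of $(P_1,P_2)$ and of the marks $W_1,W_2,W_3$. The variables $P_1/\varepsilon$ and $P_2/\varepsilon$ are two independent standard Pareto variables arranged in decreasing order. In particular, $\mathbb EP_2=2\varepsilon$, and $P_1/P_2$ is standard Pareto, independent of $P_2$.

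Write $\Sigma=P_1+P_2+P_3$ and $k_b(z)=1\{z\ge0\}(1\wedge b/z)$. The sum of two independent standard Pareto variables has the Lipschitz density
$$
\Big(\frac{2(z-2)}{z^2(z-1)}+\frac{4\log(z-1)}{z^3}\Big)1\{z\ge2\}.
$$
Hence the density $f_\varepsilon$ of $\Sigma$ is Lipschitz, and almost everywhere
$$
f_\varepsilon\le C\varepsilon^{-1}k_\varepsilon,\qquad |f_\varepsilon'|\le C\varepsilon^{-2}k_\varepsilon.\tag{A.8}
$$
We also have the elementary inequalities
$$
\varpi(x)k_b(x-s)\le\varpi(s)+b,\qquad \varpi(a+s)\le\varpi(a)\varpi(s).\tag{A.9}
$$
Let $b_\varepsilon$ be the maximum of $\varpi$ between $a_\varepsilon$ and $m_\varepsilon$. Lemma A.1 gives $b_\varepsilon\le C(\varepsilon^{-2}+1+\log_+\varepsilon)$.

We pass from $\xi$ to $L=\Sigma+a_\varepsilon+\Lambda_\varepsilon$ through
$$
\xi_1=\Sigma+m_\varepsilon+G_\varepsilon,\qquad \xi_2=\Sigma+a_\varepsilon+G_\varepsilon .
$$

*Step 1: from $\xi$ to $\xi_1$.* Add the three largest points to $N_\varepsilon$, one at a time. The sum of their overlaps is $\xi_1-\xi$. By (A.2),
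$$
0\le\xi_1-\xi\le rP_1,\qquad
r:=\frac1\varepsilon\sum_{j=1}^3\bar U(\varepsilon,W_j;N_\varepsilon)+\sum_{i<j\le3}\langle W_i\wedge W_j\rangle .
$$
The variable $r$ does not involve $P_1$ or $P_2$. Jensen's inequality gives $\mathbb E\langle W_i\wedge W_j\rangle\le\mathbb E\langle W\wedge1\rangle$. By (A.3) and Lemma A.2,
$$
\mathbb E[r\Phi_\varepsilon(G_\varepsilon)]\le C\varepsilon^{-1}(1+\varepsilon)^3\Delta .
$$

Put $s=m_\varepsilon+G_\varepsilon$ and $z=x-s-P_2-P_3$. Since $F\ge F_\varepsilon$, the event $\{\xi\le x<\xi_1\}$ requires both $s\le x$ and $(1-r)P_1\le z<P_1$. Given all variables other than $P_1$, the second condition has probability at most $r(1\wedge P_2/z_+)$. For $r\ge1$ this is immediate, and for $r<1$ it follows from the Pareto law of $P_1/P_2$.

As $z\ge x-s-2P_2$, the conditional probability of $\{\xi\le x<\xi_1\}$ is at most $3r\,k_{P_2}(x-s)$. Therefore (A.9) gives
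$$
\varpi(x)\,\mathbb P(\xi\le x<\xi_1)\le3\,\mathbb E\big[r\,(b_\varepsilon\varpi(G_\varepsilon)+2\varepsilon)\big]\le Cb_\varepsilon\varepsilon^{-1}(1+\varepsilon)^3\Delta .
$$

*Step 2: from $\xi_1$ to $\xi_2$.* Integrate $\mathbb Ef_\varepsilon(x-a-G_\varepsilon)$ over $a$ between $a_\varepsilon$ and $m_\varepsilon$. By (A.8), (A.9) and Lemma A.2(1),
$$
\varpi(x)\,|\mathbb P(\xi_1>x)-\mathbb P(\xi_2>x)|\le Cb_\varepsilon\varepsilon^{-1}(1+\varepsilon)^2|m_\varepsilon-a_\varepsilon| .
$$

*Step 3: from $\xi_2$ to $L$.* The function $h(s)=\mathbb P(\Sigma>x-a_\varepsilon-s)$ satisfies $\varpi(x)|h''|\le Cb_\varepsilon\varepsilon^{-2}\Phi_\varepsilon$. By Lemma A.2(2),
$$
\varpi(x)\,|\mathbb P(\xi_2>x)-\mathbb P(L>x)|\le Cb_\varepsilon\varepsilon^{-2}(1+\varepsilon)^3\Delta .
$$

By Lemma A.1, the three bounds add up to at most $C\Delta(\varepsilon^{-5}+\varepsilon^{5/2})$. This is integrable against the density $\frac12\varepsilon^{-4}e^{-1/\varepsilon}$ of $P_3$, which proves (A.1). ∎

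## Appendix B. The remaining parts of Theorem 5.1

### B.1. The lower bound

For a random variable $\zeta$, define
$$
\mathcal I(\zeta)=-\frac{\mathbb E[\zeta e^{-\zeta}]}{\mathbb Ee^{-\zeta}}-\log\mathbb Ee^{-\zeta}.
$$
This functional is invariant under translation, and $\mathcal I(L)=1$. We first show that
$$
1-\mathcal I(F)\ge c\Delta.\tag{B.1}
$$

Wu's inequality [23, Theorem 1.1] states the following. For a positive integrable functional $f=f(N)$, with $f_z=f(N+\delta_z)$,
$$
\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef\le\mathbb E\int\big(f_z\log(f_z/f)-f_z+f\big)\,\nu(dz).
$$
Apply it to $f=e^{-F}\le1$. Write $d\tilde{\mathbb P}=e^{-F}d\mathbb P/\mathbb Ee^{-F}$ and $g(y)=1-(1+y)e^{-y}$. We obtain $\mathcal I(F)\le\tilde{\mathbb E}\int g(y-U)\,d\nu$.

Now $g$ is increasing and $\int_0^\infty g(y)y^{-2}dy=1$. For $0\le U\le y\le1$, we have $g(y)-g(y-U)\ge yU/(2e)$. By (A.2),
$$
1-\mathcal I(F)\ge\frac1{2e}\int_0^1\tilde{\mathbb E}\langle yW\wedge Y\rangle\frac{dy}y,\tag{B.2}
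$$
where $W$ keeps its law and is independent of $N$.

To bound $Y_t$ from below under $\tilde{\mathbb P}$, let $A=\{(y,v):yv_t>x\}$. This set has finite measure, and $\{Y_t\le x\}=\{N(A)=0\}$. The points in $A$ increase $F$ by at most the sum of their sizes. Thus, with $F'=F(N|_{A^c})$,
$$
\mathbb Ee^{-F}\ge\mathbb Ee^{-F'}\exp\Big(-\int_A(1-e^{-y})\,d\nu\Big),\qquad
\mathbb E[e^{-F};N(A)=0]=\mathbb Ee^{-F'}\,e^{-\nu(A)}.
$$
It follows that $\tilde{\mathbb P}(Y_t\le x)\le\exp(-\int_Ae^{-y}d\nu)$.

Put $q_t(x)=\mathbb E[W_t;W_t\ge x]\le1$. Restricting the integral to $v_t\ge x$ and $x/v_t<y<2x/v_t$ gives $\int_Ae^{-y}d\nu\ge q_t(x)/(2e^2x)$. Hence
$$
\tilde{\mathbb P}(Y_t>x)\ge c\,q_t(x)/(1+x).
$$
As $q_t$ is nonincreasing, $\tilde{\mathbb E}[yv\wedge Y_t]\ge c\,q_t(v)\log(1+yv)$ for $y\le1$ and $v\ge0$. Then (B.2) yields
$$
1-\mathcal I(F)\ge c\sum_tw_t\,\mathbb E[q_t(W_t)\ell(W_t)].
$$
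Let $V_1,V_2$ be independent with law $v\,\mathbb P(W_t\in dv)$. Since $\ell(v)/v$ is decreasing, symmetry gives
$$
\mathbb E[q_t(W_t)\ell(W_t)]=\mathbb E\Big[\frac{\ell(V_1)}{V_1};V_2\ge V_1\Big]\ge\frac12\mathbb E\frac{\ell(V_1\wedge V_2)}{V_1\wedge V_2}\ge\frac12\mathbb E\ell(W_t).
$$
This proves (B.1).

We now convert (B.1) into a bound on distribution functions. Fix $a$, and let $\kappa$ be the Kolmogorov distance between $\xi$ and $L+a$. We may assume $\kappa\le\Delta/4\le1/4$.

Let $x_0$ be the median of $L$. Then $\mathbb P(\xi\le x_0+a)\in[1/4,3/4]$. By (A.1), the laws of $\xi$ are uniformly tight, so $|a|\le C$. Also by (A.1), $|\mathbb P(L\le x_0+a)-1/2|\le C\Delta$. Positivity of the Landau density now gives $|a|\le C\Delta$.

Using (A.1) and $p(x)\le Ce^{2x}$, we deduce that
$$
|\mathbb P(\xi\le x)-\mathbb P(L+a\le x)|\le\kappa\wedge C\Delta e^{2x},\qquad x\in\mathbb R .
$$
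By integration by parts, the expectations of $e^{-x}$ and of $xe^{-x}$ under the two laws differ by at most
$$
\int(1+|x|)e^{-x}\big(\kappa\wedge C\Delta e^{2x}\big)\,dx\le C\kappa^{1/4}\Delta^{3/4}.
$$
These expectations are bounded in absolute value. By tightness, those of $e^{-x}$ are bounded away from zero. Thus $|\mathcal I(F)-1|\le C\kappa^{1/4}\Delta^{3/4}$, and (B.1) gives $\kappa\ge c\Delta$. ∎

### B.2. Proof of (5.2)

Let $A(x)=\langle1\{W>x\}\rangle\le1\wedge x^{-1}$. Then
$$
\bar\chi=\mathbb E\int_0^\infty A(x)^2dx,\qquad \Delta=\mathbb E\int_0^\infty A(x)\ell'(x)\,dx .
$$
The lower bound follows from $\ell'(x)\ge(\log2)(1\wedge x^{-1})$. The upper bound follows from the Cauchy–Schwarz inequality and $\int_0^\infty\ell'(x)^2dx=\pi^2/3$. ∎

### B.3. Proof of (5.3)

We have $\xi\le m_1+G_1+\sum_{P_i\ge1}P_i$. The last sum is compound Poisson with standard Pareto jumps. Its law does not depend on the model, and its tail is asymptotic to $1/x$. By Lemmas A.1 and A.2(1),
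$$
\mathbb P(\xi>x)\le\mathbb P\Big(\sum_{P_i\ge1}P_i>x-\sqrt x\Big)+Ce^{-\sqrt x/2}=\frac{1+o(1)}x .
$$

Conversely, let $y=x+\sqrt x$ with $x\ge2$. On $\{P_1>y\}$, monotonicity gives $\xi\ge m_1+G_1+y-U(y,W_1;N_1)$. Given this event, $W_1$ and $N_1$ are independent with their original laws. Markov's inequality and (A.4) give
$$
\mathbb P(\xi>x)\ge(1-e^{-1/y})\Big(1-\frac{C\log(1+y)}{\sqrt x}\Big)=\frac{1+o(1)}x .
$$
Both error terms are uniform over the models. ∎

## Appendix C. Stationary series

### C.1. Proof of Theorem 5.3

Kabluchko and Schlather [12, Theorem 3.2] proved that a stationary simple max-stable series is ergodic if and only if $n^{-1}\sum_{h=1}^n\chi(0,h)\to0$. Since $\chi\ge0$, this is equivalent to $\bar\chi\to0$ along the windows $\{1,\dots,n\}$. By (5.2), it is equivalent to $\Delta_n\to0$. Theorem 5.1 therefore gives 1 ⇒ 3, and 3 ⇒ 2 is immediate.

Assume 2, and put $\zeta_n=S_n/(\sigma n)-H_n-1+2\gamma$. By (A.1), every subsequence has a further subsequence converging in law to some $\zeta$. By (5.3) and (A.1),
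$$
x\,\mathbb P(\zeta>x)\to1,\qquad \mathbb P(\zeta\le x)\le Ce^{2x}.
$$
In particular, $\zeta$ is nondegenerate, so it is stable by convergence of types. Its tails force index 1, skewness 1 and the scale of $L$. Thus $\zeta$ is a translate of $L$.

Convergence to a continuous distribution function is uniform. The lower bound in (5.1) then gives $\Delta_n\to0$ along the further subsequence. Hence $\Delta_n\to0$, which proves 1.

For the last assertion, put $y_n=x_n^\alpha/(\sigma n)\to\infty$. Relation (2.1) means that
$$
y_n\,\mathbb P(\zeta_n>y_n-H_n-1+2\gamma)\to1.
$$
If $H_n/y_n\to0$, this follows from (5.3). Otherwise $H_n\ge\eta y_n$ along a subsequence, for some $\eta\in(0,1)$. By (5.3), the lower limit along that subsequence is at least $1/(1-\eta)$. ∎

### C.2. Proof of Theorem 5.5

*The limit.* Put $Z_t=|\mathbf X_t|^\alpha/\sigma$. By (5.4), $\mathbb P(|Z_0-Y_0|>x)=o(1/x)$. Thus $(Z_t)$ is regularly varying with the same spectral tail process as $(Y_t)$.

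A single storm exceeds $x$ at both times $0$ and $h$ with probability $1-e^{-\chi(0,h)/x}$. For $x\ge1$, it follows that
$$
\frac{\chi(0,h)}{2x}\le\mathbb P(Y_0>x,Y_h>x)\le\mathbb P(Z_0>x/2,Z_h>x/2)+2\,\mathbb P(|Z_0-Y_0|>x/2).
$$
Since $(Z_t)$ is ergodic, the Cesàro mean of the right side tends to $\mathbb P(Z_0>x/2)^2+o(1/x)=o(1/x)$. Letting $x\to\infty$ and applying [12] shows that $(Y_t)$ is ergodic.

For fixed $k$, apply the ergodic theorem separately to $Z_t\wedge k$ and $Y_t\wedge k$. As $k\to\infty$, their difference tends to $Z_t-Y_t$ in $L^1$, by dominated convergence. Joint stationarity then gives
$$
\frac1n\sum_{t=1}^n(Z_t-Y_t)\to\mathbb E[Z_0-Y_0]\quad\text{in }L^1 .
$$
The claimed limit follows from Theorem 5.3 applied to $(Y_t)$.

*The coupling.* A stationary infinitely divisible series can be realized as the sum of a stationary Gaussian series and an independent Poisson integral [17]. The integrand is $j_t=j\circ\tau^t$, where the shift $\tau$ preserves the intensity $Q$, and jumps of norm at most 1 are compensated. In the maximum version, the series is instead the maximum of the $j_t$ over the Poisson points.

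We choose a function $g\ge0$ and define $\sigma Y_t$ as the maximum of $g\circ\tau^t$ over the same points.

* In the stable case, let $Q$ be the Lévy measure on path space, let $j$ be the zeroth coordinate, and put $g=|j|^\alpha$.
* In the storm case, let $Q=ds\otimes\Pi$ on $(0,\infty)\times E$, and let $r(s)=\inf\{r>0:\rho(r,\infty)\le s\}$. Put $j(s,e)=r(s)f(e)$ and $g(s,e)=|f(e)|^\alpha/s$.

Take $\sigma=Q(g>1)$. By homogeneity, $(Y_t)$ is simple max-stable, and it is jointly stationary with $(\mathbf X_t)$. In both cases, $Q(|j|>x)\le Cx^{-\alpha}$ and
$$
\int\big|(|j|^\alpha\vee1)-(g\vee1)\big|\,dQ<\infty.\tag{C.1}
$$
In the stable case the integrand vanishes. In the storm case, $r(s)^\alpha\le C/s$ for all $s$, and $r(s)^\alpha=s^{-1}(1+O(s^{\delta/\alpha}))$ as $s\downarrow0$. The part $s\le1$ of (C.1) is therefore at most $C\int|f|^\alpha d\Pi$. The part $s>1$ is at most $C\int|f|^\alpha\log_+(C|f|^\alpha)\,d\Pi$.

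Let $\mathbf X^*$ be a jump $j$ of largest norm among those with $|j|>1$, and zero if there is none. By (C.1), $\mathbb E\big||\mathbf X^*|^\alpha-\sigma Y_0\big|<\infty$.

The number of these jumps is Poisson. Given that it equals $k$, the second largest norm has tail at most $Ck^2x^{-2\alpha}$. The Gaussian and small-jump parts have all moments. Hence $B=|\mathbf X_0-\mathbf X^*|$ has moments of every order below $2\alpha$, in both the sum and the maximum versions.

If $\alpha\le1$, then $\big||\mathbf X_0|^\alpha-|\mathbf X^*|^\alpha\big|\le B^\alpha$. If $\alpha>1$, this difference is at most $C(B^\alpha+B|\mathbf X^*|^{\alpha-1})$. The product is integrable by Hölder's inequality with an exponent $q\in(\alpha,2\alpha)$ for $B$, because $(\alpha-1)q/(q-1)<\alpha$. This proves (5.4). ∎

### C.3. Proof of Corollary 5.6

The statistic $D/(\sigma b)$ is a difference of order statistics of $k$ independent copies of $\zeta_b$, since the centering cancels. As a function of one coordinate, such a difference is first nonincreasing and then nondecreasing. Its sublevel sets are therefore intervals.

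Replace the copies of $\zeta_b$ by copies of $L$, one at a time. By (5.1), each replacement changes the distribution function of the statistic by at most $C\Delta_b$. ∎
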